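# Online Allocation with Unknown Shared Supply and Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinic or relief depot knows how many units it handed out, but seldom how many it could have handed out while its shelves were empty. The Online Shared Supply Allocation (OSSA) problem of Neoh, Choo, Yue and Tambe assumes that both numbers are observed, and their optimal $4/3$-competitive policy needs both. We determine what the second number is worth.

With sales data alone, the optimal deterministic ratio is the golden ratio $\varphi$. When lost demand is undercounted by at most a factor $\kappa$, we find the optimal deterministic ratio and the entire consistency–robustness frontier for every $\kappa$. Randomization restores $4/3$ in expectation from sales alone, but at the price of tail risk. Under conditional value-at-risk (CVaR), we find the optimal ratio for every risk level and every additive term $T^e$, where $T$ is the horizon and $0\le e<1$. This ratio is a step function of $e$ that can jump only at $1/2,1/3,1/4,\dots$. It is approached by restocking on a random fractal set of days.

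## 1 Introduction

Vaccine programmes and aid agencies push a limited stock to many sites without knowing how long it will last. Their records show what was dispensed. People who find a site empty often leave no trace, and others stay home because they have heard that it is empty. Inventory theory calls this *demand censoring*.

Neoh, Choo, Yue and Tambe [NCYT26] model such systems by the OSSA problem. Their policy GPA serves a fixed fraction of the demand at each site, with smaller fractions at sites that are costlier to reach. It is $4/3$-competitive up to an additive constant, and no randomized algorithm does better.

To serve a fraction of demand, GPA deliberately leaves a site empty, counts the demand that is lost, and restocks when the count is high enough. It therefore relies on exactly the data that censoring removes. If it is given sales in place of demand, its ratio is at least $3$ (Section 5). This raises our question: *how well can one ration an unknown supply without counting the people turned away?*

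**Relation to prior models.** Censoring is usually studied as an obstacle to learning a demand distribution or a good fixed stock level. Here demand is adversarial, the benchmark is the offline optimum, and censoring is an obstacle to control. A week without stock may turn away thousands of people or nobody, and the planner cannot tell which. Nor can the planner close a site at will, because delivered stock stays there until someone takes it.

**Our contributions.**

- **Optimal deterministic algorithms.** If lost demand is undercounted by at most a factor $\kappa\in[1,\infty]$, the optimal ratio is
$$\alpha_\kappa=1+\frac{2}{1+2\kappa^{-1/2}+\sqrt{5+4\kappa^{-1/2}}}.$$
It rises from $4/3$ to $\varphi=(1+\sqrt5)/2$. If sites report only whether demand was lost, and per-step demand is at most $b$, the optimal ratio is $\alpha_b$.

- **Optimal risk-averse algorithms.** Our main result is the exact tradeoff between the ratio and the additive term for randomized algorithms that see only sales. For example, measure cost by its mean over the worst $\delta\le1/5$ fraction of outcomes, and allow an additive term $O(T^e)$. For $\frac12\le e<1$ the best ratio is $4/3$. For $\frac1{m+1}\le e<\frac1m$ with $m\ge2$ it is
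$$\tfrac12+\sqrt{\tfrac14+(1-\delta)^{1/(m-1)}}.$$
We also show that beating $\varphi$ with any fixed probability above $1/2$ requires an additive term polynomial in $T$. The threshold $1/2$ is sharp.

- **Learning-augmented algorithms.** For $0<\lambda\le\mu$, a deterministic algorithm can be $(1+\lambda)$-consistent and $(1+\mu)$-robust if and only if $\sqrt{\lambda(1+\mu)}+\sqrt{\lambda\mu/\kappa}\ge1$. The frontier of [NCYT26] is the case $\kappa=1$.

The table gives the infimum ratios when the additive term is independent of the supply and the horizon. Its first row is due to [NCYT26].

| Lost demand is | Deterministic | CVaR, $\delta\le1/2$ | Expectation |
|---|---|---|---|
| observed | $4/3$ | $4/3$ | $4/3$ |
| undercounted, $\kappa<\infty$ | $\alpha_\kappa$ | $4/3$ | $4/3$ |
| unobserved | $\varphi$ | $\varphi$ | $4/3$ |

None of our algorithms knows the supply or the horizon. Our lower bounds use two sites and allow the algorithm to know both. Appendix A contains all proofs.

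## 2 Model

**Notation.** We write $(x)_+=\max\{x,0\}$ and use the convention $x/0=\infty$ for $x>0$.

**Definition 1 (Censored OSSA).** A *network* has $n$ sites. Site $i$ has a shipment cost $w_i\ge0$, a shipment capacity $c_i$ and a per-step demand bound $b_i$, where $b_i,c_i$ are positive integers. An *instance* consists of a hub supply $s\in\mathbb N$, a horizon $T$, and demands $d_i^t\in\{0,\dots,b_i\}$ for $t\le T$. The algorithm knows the network but not the instance. If site $i$ receives $\ell_i^t$ units and loses $u_i^t$ units of demand in step $t$, then
$$\mathrm{cost}=\sum_{i}\sum_{t\le T}\Big(w_i\big\lceil \ell_i^t/c_i\big\rceil+p\,u_i^t\Big),$$
where $p>0$ is the penalty per lost unit.

**Online order of events.** Site $i$ begins step $t$ with stock $k_i^t$.

1. **Demand.** The site sells $y_i^t=\min\{d_i^t,k_i^t\}$ units and loses $u_i^t=d_i^t-y_i^t$.
2. **Feedback.** The algorithm sees $y_i^t$ and a *record* $v_i^t$ of the loss. It does not see $d_i^t$.
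3. **Replenishment.** The algorithm requests an integer amount for each site. The hub grants requests until its supply runs out, and $k_i^{t+1}=k_i^t-y_i^t+\ell_i^t$.

Records are *$\kappa$-accurate* if they are chosen adversarially subject to $u_i^t/\kappa\le v_i^t\le u_i^t$, with $\kappa$ known. The model of [NCYT26] is $\kappa=1$. *Stockout flags*, $v_i^t=\mathbf 1[u_i^t>0]$, are $\kappa$-accurate for $\kappa=\max_i b_i$. By $\kappa=\infty$ we mean *sales-only* feedback, $v_i^t=0$.

**Simplifying model assumptions.** As in [NCYT26], we take $k_i^1=b_i$ and $w_i\le pc_i$. We rescale costs so that $p=1$, and sort the sites by their unit cost $a_i=w_i/c_i\in[0,1]$. Put $B_i=b_i+c_i$ and $B=\sum_iB_i$.

**Performance measure.** For a randomized algorithm, the instance is fixed before the coins are tossed. For $\delta\in(0,1]$, the CVaR of a random cost $X$ is its mean over the worst $\delta$ fraction of outcomes. We use the standard dual form (see [CSLW24], whose parameter is $1-\delta$):
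$$\rho(X)=\sup\{\mathbb E[ZX]:0\le Z\le1/\delta,\ \mathbb EZ=1\}.\tag{1}$$
Thus $\delta=1$ gives the expectation. The functional $\rho$ depends only on the law of $X$. It is monotone, subadditive and positively homogeneous, and it commutes with adding constants. Moreover $\rho(X)\le\mathbb E|X|/\delta$, and $\rho(\mathbf 1_O)=\min\{1,\Pr(O)/\delta\}$ for an event $O$.

We seek guarantees $\rho(\mathrm{cost}(\mathrm{ALG}))\le\alpha\cdot\mathrm{OPT}+\beta$, where OPT is the optimal offline cost. Optimal ratios refer to the worst case over networks.

## 3 Related Work

**Shared supply allocation.** The closest work is [NCYT26], and we know of no later improvement or censored version of it. We reuse its refill rule, its thresholds $\min\{1,\tau/a_i\}$, its split according to whether the hub runs out, and its pairing of a free site with a costly one in lower bounds. The only result we import is its Proposition 7: with exact feedback, an expected ratio of $4/3-\varepsilon$ forces $\beta=\Omega(sp\varepsilon)$.

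**Inventory control with censored demand.** Huh and Rusmevichientong [HR09] learn stock levels from sales. Besbes and Muharremoglu [BM13] identify the value of a lost-sales indicator in the stochastic newsvendor problem; our stockout flag is their indicator. Lugosi, Markakis and Neu [LMN17] allow adversarial demand and compete with the best fixed order quantity. Bekci, Gümüş and Miao [BGM23] distribute a finite warehouse stock under censored stochastic demand. Recent papers quantify the limits of censored historical data [HS24, KM26, CJQ26]. These works bound regret, and do not consider rationing an unknown supply against the offline optimum.

**Online algorithms and tail risk.** Komm et al. [KKKM14] convert expected guarantees into high-probability ones for a broad class of online problems. Our results show that sales-only OSSA admits no such conversion. Tail constraints are studied in [DIL+24, BBST26]. The CVaR competitive ratio is due to Christianson et al. [CSLW24], who also find risk levels beyond which randomization stops helping. In our problem, whether it helps also depends on the growth rate of the additive term. Our random schedule is Mandelbrot's fractal percolation [Man74] with level-dependent probabilities, combined with the usual doubling trick.

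**Learning-augmented algorithms.** We use the consistency and robustness framework of [LV21], with the predictions and error measure of [NCYT26].

## 4 Gated Online Allocation

All our algorithms follow one template, which reduces their analysis to a question about a single site.

**A lower bound on the offline optimum.** Let $D_i$ be the total demand at site $i$, and let $N_i=(D_i-b_i)_+$. Define the greedy allocation and its cost by
$$z_i=\min\Big\{N_i,\Big(s-\sum_{j<i}N_j\Big)_+\Big\},\qquad \mathrm{LP}=\sum_i\big(a_iz_i+N_i-z_i\big).$$
A solution that ships $L_i$ units to site $i$ pays at least $a_iL_i+(N_i-L_i)_+$ there. The greedy allocation minimizes the sum of these terms subject to $\sum_iL_i\le s$. Hence $\mathrm{LP}\le\mathrm{OPT}$.

**Gated policies.** After each step, a *gated policy* declares each site's gate open or closed. If the gate is open, it requests the fewest full shipments that bring the stock to at least $b_i$. Otherwise it requests nothing. Stock therefore never exceeds $B_i$.

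The *free run* of the policy uses the same demands and coins but an unlimited hub. Its records agree with the actual records until a request is first cut, and are arbitrary admissible records afterwards. Let $Y_i^t,U_i^t,V_i^t$ be its cumulative sales, losses and records after step $t$. We drop the superscript when $t=T$, so $Y_i+U_i=D_i$.

**Lemma 2 (Cost of a gated policy).** For every outcome of the coins,
$$\mathrm{cost}\le \mathrm{LP}+\max\Big\{\sum_ia_i(Y_i-z_i),\ \sum_i(1-a_i)(z_i-Y_i)\Big\}+2B.$$

**Fill curves.** Suppose a policy must serve at most a fraction $\gamma$ of a site's demand. Under censoring, it may then be able to promise only a smaller fraction $F(\gamma)$. Formally, a *fill curve* is a function $F:(0,1]\to[0,1]$ with $F(\gamma)\le\gamma$ and $F(1)=1$. Let $\tau[F]$ be the least $\tau>0$ such that
$$(\gamma-\tau)\big(1-F(\gamma)\big)\le\tau^2\qquad\text{for all }\gamma\in(0,1).\tag{2}$$
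Clearly $\tau[F]\le1$, and taking $\gamma=2/3$ shows that $\tau[F]\ge1/3$.

**Lemma 3 (From fill curves to ratios).** Let $F$ be a fill curve, $\tau=\tau[F]$ and $\gamma_i=\min\{1,\tau/a_i\}$. Suppose that the free run satisfies, for some $\Delta_i\ge0$,
$$\rho(Y_i)\le\gamma_iD_i+\Delta_i\qquad\text{and}\qquad\rho(U_i)\le(1-F(\gamma_i))D_i+\Delta_i .$$
Then $\rho(\mathrm{cost})\le(1+\tau)\mathrm{LP}+\sum_i\Delta_i+3B$.

The curve $F(\gamma)=\gamma$ gives the ratio $4/3$. The curve that vanishes on $(0,1)$ gives $\varphi$.

## 5 Advice-free Censored OSSA

GPA restocks site $i$ only while its cumulative shipments are at most $\min\{1,1/(3a_i)\}$ times its cumulative demand. Sales exceed shipments by at most $b_i$. So if sales are used as demand, every site with $a_i>1/3$ is abandoned after a bounded number of shipments. With ample supply the ratio at such a site tends to $1/a_i$, which can be arbitrarily close to $3$.

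The remedy is to match the thresholds to the quality of the records.

> **Algorithm 1: Recorded Proportional Allocation (RPA)**
>
> 1. Set $\gamma_i=\min\{1,(\alpha_\kappa-1)/a_i\}$.
> 2. After each step, open gate $i$ if and only if its cumulative sales are at most $\gamma_i$ times the sum of its cumulative sales and records.

The relevant fill curve is
$$F_\kappa(\gamma)=\frac{\gamma}{\gamma+\kappa(1-\gamma)},$$
where $F_\infty=0$ on $(0,1)$ and $F_\infty(1)=1$.

**Theorem 4.** With $\kappa$-accurate records, $\mathrm{cost}(\mathrm{RPA})\le\alpha_\kappa\cdot\mathrm{OPT}+4B$.

For example, $\alpha_2\approx1.384$ and $\alpha_{10}\approx1.484$. With sales-only feedback, RPA always refills the sites with $a_i\le1/\varphi$ and never refills the others.

**Lower bounds.** No other deterministic rule does better, even if it probes sites with small shipments.

**Proposition 5.** For every $\kappa\in[1,\infty]$ and $\alpha<\alpha_\kappa$, there is a two-site network on which every deterministic algorithm with ratio $\alpha$ needs $\beta=\Omega(T)$, even if it knows $s$ and $T$. For integer $\kappa$, this also holds with stockout flags and $\max_ib_i=\kappa$.

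## 6 Risk-Averse Censored OSSA

We now allow randomization. Feedback is sales-only until Proposition 10.

There are two simple ways to ration at random. One is to toss a single coin for each site and abandon the site if it loses. This is optimal in expectation but has a bad tail. The other is to suspend deliveries during many short random intervals. This averages out well when demand is dense. When demand is sparse, leftover stock outlasts each suspension and nothing is rationed.

Longer suspensions handle sparser demand, but a single one may swallow a whole burst. Our algorithm therefore uses suspensions of $m$ different lengths.

Fix $\delta\in(0,1]$. For $\gamma\in(0,1]$ and $j\ge0$, put $o_j=\max\{\gamma^j,\gamma\delta\}$. This sequence is non-increasing and satisfies
$$o_0=1,\qquad o_j=\gamma\max\{o_{j-1},\delta\}.\tag{3}$$
For $m\ge1$, define
$$G_m(\gamma)=\frac{o_m}{o_{m-1}}\cdot\frac{(o_{m-1}-1+\delta)_+}{\delta}=\gamma\,\frac{(o_{m-1}-1+\delta)_+}{\min\{o_{m-1},\delta\}}.$$
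The second expression shows that $G_m$ is a fill curve. For fixed $\gamma<1$ and all large $m$, it equals $G_\infty(\gamma):=(1+\gamma-1/\delta)_+$. Set $G_\infty(1)=1$ and
$$R_m=1+\tau[G_m],\qquad m\in\{1,2,\dots,\infty\}.$$

> **Algorithm 2: Fractal$(m)$, for finite $m$**
>
> 1. Split time into epochs $r=0,1,2,\dots$ of lengths $2^{r(m+1)}$. Each epoch is a *block* of depth $0$.
> 2. In epoch $r$, split every block of depth $j<m$ into $2^r$ equal intervals, which are blocks of depth $j+1$. Blocks of depth $m$ are *leaves* and have $2^r$ steps.
> 3. For site $i$, compute the $o_j$ from $\gamma_i=\min\{1,(R_m-1)/a_i\}$. Give each block of depth $j\ge1$ an independent coin that succeeds with probability $o_j/o_{j-1}$.
> 4. Epochs are *live*. Any other block is live if its parent is live and its coin succeeds.
> 5. Open gate $i$ after step $t$ if and only if step $t+1$ lies in a live leaf.

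For $m=\infty$ we use **Lottery**, with $\gamma_i=\min\{1,(R_\infty-1)/a_i\}$. If $\gamma_i=1$, gate $i$ is always open. Otherwise it is always open with probability $\gamma_i\delta$ and always closed with the remaining probability.

**Theorem 6.** For every $\delta\in(0,1]$, finite $m\ge1$ and $\varepsilon\in(0,1]$,
$$\rho\big(\mathrm{cost}(\mathrm{Fractal}(m))\big)\le(R_m+\varepsilon)\,\mathrm{OPT}+O\Big(\frac{mB}{\varepsilon^2\delta^2}\,T^{1/(m+1)}\Big).$$
Moreover, $\rho(\mathrm{cost}(\mathrm{Lottery}))\le R_\infty\cdot\mathrm{OPT}+4B$.

**Lower bounds.** These gates ignore all observations. Even so, no adaptive algorithm improves on them.

**Theorem 7.** Let $m\ge1$ be finite and $\alpha<R_m$. There is a two-site network on which every randomized sales-only algorithm with $\rho(\mathrm{cost})\le\alpha\cdot\mathrm{OPT}+\beta$ needs $\beta=\Omega(T^{1/m})$, even if it knows $s$ and $T$. If $\alpha<R_\infty$, the conclusion holds for some finite $m$.

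*Proof sketch.* Spread demand thinly over a time window. An algorithm that protects its supply must lose some of this demand. It must therefore be fairly likely to stay empty throughout some gap between two demands. Move into that gap and repeat with denser demand. The probability of being empty throughout the current window grows from round to round, and in round $m$ we fill the window with a burst. ∎

Together, the two theorems show that with additive term $O(T^e)$, the infimum ratio is exactly $R_m$ for all $e\in[\frac1{m+1},\frac1m)$. With a constant additive term it is $R_\infty$.

**Proposition 8 (Explicit values).**

1. $R_1=4/3$ for every $\delta$.
2. If $\delta\le1/5$ and $2\le m<\infty$, then $R_m(R_m-1)=(1-\delta)^{1/(m-1)}$.
3. $R_\infty=\varphi$ if $\delta\le1/2$, and $R_\infty=1+1/(3\delta)$ if $\delta\ge2/3$.

For $\delta=0.1$, the steps are as follows.

| Exponent $e$ | $[\frac12,1)$ | $[\frac13,\frac12)$ | $[\frac14,\frac13)$ | $[\frac15,\frac14)$ | $\cdots$ | $0$ |
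|---|---|---|---|---|---|---|
| Infimum ratio | $1.333$ | $1.572$ | $1.595$ | $1.602$ | $\cdots$ | $1.618$ |

At $\delta=1$, Lottery has expected ratio $4/3$ without observing any lost demand. However, it does not beat $\varphi$ reliably, and neither does any other algorithm with a constant additive term.

**Proposition 9.** Let $q\in(1/2,1]$ and $1<\alpha<\varphi$, and choose $m\ge2$ with $(\alpha(\alpha-1))^{m-1}<2-1/q$. There is a two-site network on which every sales-only algorithm guaranteeing $\Pr[\mathrm{cost}\le\alpha\cdot\mathrm{OPT}+\beta]\ge q$ needs $\beta=\Omega(T^{1/m})$, even if it knows $s$ and $T$.

In contrast, some sales-only algorithm guarantees $\Pr[\mathrm{cost}\le\frac32\mathrm{OPT}+3B]\ge\frac12$ on every network.

A stockout flag removes the dependence on $T$, because it lets the algorithm measure time in steps with positive demand.

**Proposition 10.** For $\kappa<\infty$ and $\varepsilon,\delta\in(0,1]$, there is a randomized algorithm with
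$$\rho(\mathrm{cost})\le(\tfrac43+\varepsilon)\,\mathrm{OPT}+O\Big(\sum_i\frac{b_iB_i}{\varepsilon^2\delta^2}\Big).$$

## 7 Learning-Augmented Censored OSSA

We return to deterministic algorithms. The planner now has predictions $\hat s$ and $\hat D_i$, with error $\eta=|s-\hat s|+\sum_i|D_i-\hat D_i|$. Let $\hat z$ be the greedy allocation computed from them.

For $0<\lambda\le\mu$, the policy **LA-RPA** uses the gate rule of Algorithm 1 with two thresholds. It uses $\gamma_i^+=\min\{1,\mu/a_i\}$ while the cumulative sales at site $i$ are below $\hat z_i$, and $\gamma_i^-=\min\{1,\lambda/a_i\}$ afterwards. The switch depends only on sales, so censoring does not hide it.

**Theorem 11.** Suppose that $0<\lambda\le\mu$ and
$$\sqrt{\lambda(1+\mu)}+\sqrt{\lambda\mu/\kappa}\ge1.\tag{4}$$
With $\kappa$-accurate records, LA-RPA has the following guarantees.

1. Robustness: $\mathrm{cost}\le(1+\mu)\,\mathrm{OPT}+4B$.
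2. Consistency and smoothness: $\mathrm{cost}\le(1+\lambda)\,\mathrm{OPT}+2\eta+4B$.

This tradeoff is Pareto optimal.

**Proposition 12.** If $\lambda,\mu>0$ violate (4), there is a two-site network on which no deterministic algorithm with additive term $o(T)$ has both ratio $1+\lambda$ when $\eta=0$ and ratio $1+\mu$ on all instances. This holds even if it knows $s$ and $T$.

For small $\lambda$, the best robustness is $(1+\lambda)^2/(4\lambda)$ with exact records and $1/\lambda$ with sales alone. A planner who trusts the forecast therefore pays a factor approaching $4$ in robustness for not counting lost demand.

## 8 Conclusion, discussions, and future directions

The value of counting lost demand depends on the planner's attitude to risk. A risk-neutral planner reaches $4/3$ without it. A planner who needs a reliable guarantee must accept the golden ratio, pay an additive term polynomial in the horizon, or collect some record of losses. With randomization, a single flag per step is enough.

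Several questions remain. We do not know whether the exponent in Proposition 9 is tight, or whether the $\varepsilon$ in Theorem 6 can be removed at the same exponent. Our frontier with predictions is deterministic, and its CVaR analogue is open. Finally, our hard instances use demand at very different time scales, and it would be useful to know which regularity assumptions on demand can replace a stockout flag.

## A Deferred proofs

We drop the site index when a single site is under discussion. We also use the following equivalence repeatedly. If $a>\lambda>0$ and $\gamma=\lambda/a$, then multiplying by $\gamma$ shows that, for real $x$ and $\mu$,
$$(1-a)\,x\le\mu a\iff(\gamma-\lambda)\,x\le\lambda\mu.\tag{5}$$

### A.1 Proofs for Section 4

**Proof of Lemma 2.** Each site starts with $b_i$ units and ends with at most $b_i+c_i$. In either run, its total shipments therefore exceed its total sales by at most $c_i$.

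The two runs agree until a request is cut, and afterwards the actual run ships nothing. So each actual delivery is at most the corresponding delivery in the free run. The free run uses only full shipments. Hence the actual transport cost is at most $\sum_ia_i(Y_i+c_i)$.

If no request is cut, the penalty is $\sum_i(D_i-Y_i)\le\sum_i(N_i+b_i-Y_i)$. Then
$$\mathrm{cost}-\mathrm{LP}\le\sum_i(1-a_i)(z_i-Y_i)+B.$$

If a request is cut, the policy has shipped $s\ge\sum_iz_i$ units. It therefore sells at least $\sum_i(z_i-c_i)$ units, and its penalty is at most $\sum_i(N_i-z_i)+B$. Then
$$\mathrm{cost}-\mathrm{LP}\le\sum_ia_i(Y_i-z_i)+2B.\qquad∎$$

**Proof of Lemma 3.** Let $\zeta_i=z_i/D_i\in[0,1]$, with $\zeta_i=0$ if $D_i=0$. Since $0\le Y_i\le D_i$, we have $Y_i-z_i\le(1-\zeta_i)Y_i$ and $z_i-Y_i\le\zeta_iU_i$. The maximum in Lemma 2 is therefore at most
$$\sum_i\big[a_i(1-\zeta_i)Y_i+(1-a_i)\zeta_iU_i\big].$$
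By subadditivity and the hypotheses, $\rho$ of this sum is at most
$$\sum_i\big[a_i\gamma_i(D_i-z_i)+(1-a_i)(1-F(\gamma_i))z_i+\Delta_i\big].$$

We have $a_i\gamma_i\le\tau$. We also have $(1-a_i)(1-F(\gamma_i))\le\tau a_i$: this is trivial if $\gamma_i=1$, and follows from (2) and (5) otherwise. As $D_i\le N_i+b_i$ and $\tau\le1$, the last display is at most $\tau\,\mathrm{LP}+B+\sum_i\Delta_i$. ∎

### A.2 Proofs for Section 5

We begin with three helper lemmas, which Section A.4 also uses.

**Lemma 13.** For $\lambda,\mu>0$, condition (4) holds if and only if $(\gamma-\lambda)(1-F_\kappa(\gamma))\le\lambda\mu$ for all $\gamma\in(0,1)$. In particular, $1+\tau[F_\kappa]=\alpha_\kappa$.

*Proof.* We have $1/(1-F_\kappa(\gamma))=1+\gamma/(\kappa(1-\gamma))$. The inequality thus rearranges to
$$1\le\frac{\lambda(1+\mu)}{\gamma}+\frac{\lambda\mu/\kappa}{1-\gamma}.$$
For $x,y\ge0$, the infimum of $x/\gamma+y/(1-\gamma)$ over $\gamma\in(0,1)$ is $(\sqrt x+\sqrt y)^2$. This proves the equivalence.

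It follows that $\tau[F_\kappa]$ solves $\sqrt{\tau(1+\tau)}=1-\tau/\sqrt\kappa$. Squaring gives $(1-1/\kappa)\tau^2+(1+2/\sqrt\kappa)\tau=1$, whose positive root is $\alpha_\kappa-1$. ∎

**Lemma 14.** In the free run of a gated policy, each site satisfies the following.

1. Either $Y\le B_i$, or $Y\le Y^t+B_i$ for some step $t$ after which the gate is open.
2. Either $U=0$, or $U\le U^t+b_i$ for some step $t$ after which the gate is closed.
3. If $Y^t\le\gamma(Y^t+V^t)$, then $Y^t\le\gamma D$. Otherwise $U^t\le(1-F_\kappa(\gamma))D$.

*Proof.* For item 1, take the last opening, if there is one. All later sales come from a stock of at most $B_i$.

For item 2, let $t+1$ be the last step with a loss. The stock at the start of that step is below $b_i$. So $t\ge1$ and the gate was closed after step $t$.

The first claim of item 3 follows from $V^t\le U^t$. In the other case $\gamma<1$, and the claim is trivial for $\kappa=\infty$. For finite $\kappa$, we have $\gamma U^t\le\gamma\kappa V^t\le\kappa(1-\gamma)Y^t$. This rearranges to $U^t\le(1-F_\kappa(\gamma))(Y^t+U^t)$. ∎

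**Lemma 15.** Suppose that $\lambda,\mu>0$ violate (4). There is a two-site network such that, for each large $T$, there are a supply $s$ and totals $\hat D_1,\hat D_2$ with the following property. For every deterministic algorithm, even one told these values, at least one of the following holds.

- On some instance with supply $s$, horizon $T$ and totals $\hat D_1,\hat D_2$, we have $\mathrm{cost}\ge(1+\lambda)\mathrm{OPT}+\Omega(T)$.
- On some instance with supply $s$ and horizon $T$, we have $\mathrm{cost}\ge(1+\mu)\mathrm{OPT}+\Omega(T)$.

For integer $\kappa$, the records can be stockout flags, with $\max_ib_i=\kappa$.

*Proof.* **Instance parameters.** By continuity, there are integers $1\le h\le b$ such that $\kappa'=b/h\le\kappa$ and (4) still fails for $\kappa'$. For integer $\kappa$, take $h=1$ and $b=\kappa$. Write $F=F_{\kappa'}$.

Lemma 13 gives $\gamma\in(\lambda,1)$ with $(\gamma-\lambda)(1-F(\gamma))>\lambda\mu$. By (5), any $a<1$ slightly above $\lambda/\gamma$ satisfies
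$$a\gamma>\lambda\qquad\text{and}\qquad(1-a)(1-F(\gamma))>\mu a.\tag{6}$$
Let $(w_1,c_1,b_1)=(0,1,1)$ and $(w_2,c_2,b_2)=(a,1,b)$. Put $K=\lfloor(T-2)/(b+1)\rfloor$, $s=bK$, $\hat D_1=s+1$ and $\hat D_2=K+b$.

**Demand arrival.** We build a scarce instance $\mathcal S$ and an ample instance $\mathcal A$. In both, step 1 has demand $b_i$ at each site, which clears the initial stock. A probing phase at site 2 follows.

- If site 2 has stock, its demand is $1$.
- If site 2 is empty, its demand is $h$ in $\mathcal S$ and $b$ in $\mathcal A$. The record is $h$ in both, or $0$ if $\kappa=\infty$.

These records are admissible, and the algorithm sees the same feedback in both instances. Since it is deterministic, both demand sequences can be fixed in advance.

Let $y$ and $u$ count the sales and losses of this phase in $\mathcal S$. End the phase as soon as $y+u>K-h$. Then $y+u\le K$, and the phase has at most $K$ steps.

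Instance $\mathcal A$ has no further demand. Instance $\mathcal S$ has one step with demand $K-y-u$ at site 2, followed by $s$ unit demands at site 1. Its totals are $\hat D_1,\hat D_2$. Pad both instances with empty steps to length $T$.

**Case 1: $y>\gamma(y+u)$.** On $\mathcal S$, sending everything to site 1 shows that $\mathrm{OPT}\le K$. The algorithm loses at least $K$ units and pays at least $ay$ for transport. Hence
$$\mathrm{cost}-(1+\lambda)\mathrm{OPT}\ge a\gamma(K-h)-\lambda K,$$
which is $\Omega(T)$ by (6).

**Case 2: $y\le\gamma(y+u)$.** On $\mathcal A$, the demand after step 1 is $N=y+\kappa'u$. We have $K-h<N\le s$, so $\mathrm{OPT}\le aN$. The case assumption gives $y\le F(\gamma)N$. The algorithm pays at least $ay+N-y=aN+(1-a)(N-y)$. Hence
$$\mathrm{cost}-(1+\mu)\mathrm{OPT}\ge\big[(1-a)(1-F(\gamma))-\mu a\big]N,$$
which is $\Omega(T)$ by (6). ∎

**Proof of Theorem 4.** Lemma 14 gives $Y_i\le\gamma_iD_i+B_i$ and $U_i\le(1-F_\kappa(\gamma_i))D_i+b_i$. Apply Lemma 3 with $\Delta_i=B_i$, together with Lemma 13. ∎

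**Proof of Proposition 5.** We may assume $\alpha>1$. By Lemma 13, the pair $\lambda=\mu=\alpha-1$ violates (4). Apply Lemma 15. ∎

### A.3 Proofs for Section 6

In the upper bounds, a site with $\gamma_i=1$ has its gate always open. It satisfies the hypotheses of Lemma 3 with $\Delta_i=0$. A site with $\gamma_i<1$ has $a_i>1/3$, and contributes at least $a_iN_i$ to LP. Therefore
$$\sum_{i:\gamma_i<1}D_i\le3\,\mathrm{LP}+B.\tag{7}$$

**Proof of Theorem 6.** Fix a site with $\gamma<1$ and consider the free run.

For Lottery, let $\xi$ indicate that the gate is open. Then $Y\le\xi D+b_i$ and $U\le(1-\xi)D$. We have $\rho(\xi)=\gamma$ and $\rho(1-\xi)=\min\{1,1/\delta-\gamma\}=1-G_\infty(\gamma)$. Lemma 3 with $\Delta_i=b_i$ gives the claim.

Now consider Fractal$(m)$. Keep only the epochs that start by time $T$, and treat demand after $T$ as zero. Each such epoch $r$ has $2^r\le M:=2T^{1/(m+1)}$. No demand is lost in a live leaf. At most $B_i$ units are sold in a block that is not live, since no delivery arrives for any of its steps.

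**Averaging the coins.** For a block $x$ of depth $j\ge1$, let $\xi_x$ be its coin, $x^-$ its parent and $I_x$ the indicator that it is live. Put $J_x=(o_j/o_{j-1})I_{x^-}$. The parent is live with probability $o_{j-1}$, so (3) gives
$$\rho(J_x)=\frac{o_j}{o_{j-1}}\min\Big\{1,\frac{o_{j-1}}\delta\Big\}=\gamma.\tag{8}$$
For a leaf, write $1-J_x=1-\frac{o_m}{o_{m-1}}+\frac{o_m}{o_{m-1}}(1-I_{x^-})$. This gives
$$\rho(1-J_x)=1-\frac{o_m}{o_{m-1}}\Big(1-\min\Big\{1,\frac{1-o_{m-1}}\delta\Big\}\Big)=1-G_m(\gamma).\tag{9}$$

The variables $I_x-J_x=(\xi_x-\mathbb E\xi_x)I_{x^-}$ are bounded by $1$ in absolute value. They are also orthogonal: if $x'\ne x$ is no deeper than $x$, then $\xi_x$ is independent of $(I_{x^-},I_{x'},J_{x'})$. Hence, for deterministic weights $0\le g_x\le g$ with $\sum_xg_x\le D$,
$$\rho\Big(\pm\sum_xg_x(I_x-J_x)\Big)\le\frac1\delta\Big(\sum_xg_x^2\Big)^{1/2}\le\frac{\sqrt{gD}}\delta.\tag{10}$$

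**Bounding losses.** Let $D(x)$ be the demand in block $x$. A leaf has $D(x)\le b_iM$, and $U\le\sum_{x\text{ leaf}}D(x)(1-I_x)$. By (9) and (10),
$$\rho(U)\le(1-G_m(\gamma))D+\sqrt{b_iMD}/\delta.$$

**Bounding sales.** Let $H=mB_i/\varepsilon\ge b_i$. Call a block *heavy* if it is an epoch or if $D(x)\ge H$. Assign each step to the deepest heavy block containing it, and let $g_x$ be the demand assigned to $x$. This assignment does not depend on the coins.

In epoch $r$ we have $g_x\le2^rH$. For a leaf, this holds because it has $2^r$ steps. For any other block, the assigned steps lie in at most $2^r$ children, each with demand below $H$. In particular, the total demand assigned to epochs is at most $2HM$.

There are at most $mD/H=\varepsilon D/B_i$ other heavy blocks. In the steps assigned to such a block $x$, at most $g_xI_x+B_i$ units are sold. So
$$Y\le2HM+\varepsilon D+\sum_{x\text{ heavy, depth}\ge1}g_xI_x.$$
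By (8) and (10),
$$\rho(Y)\le(\gamma+\varepsilon)D+2HM+\sqrt{HMD}/\delta.$$

**Combining.** We have $\sqrt{HMD}/\delta\le\varepsilon D+HM/(\varepsilon\delta^2)$. So Lemma 3 applies with $F=G_m$ and
$$\Delta_i=2\varepsilon D_i+\frac{3mB_iM}{\varepsilon^2\delta^2}.$$
By (7), we obtain the ratio $R_m+6\varepsilon$ with the stated additive term. Rescaling $\varepsilon$ completes the proof. ∎

The next lemma is the core of both randomized lower bounds. We view the algorithm's coins as one random seed, so its runs on different instances share a probability space.

**Lemma 16 (Nested windows).** Fix $m\ge1$, $\alpha\ge1$, $\tau>\alpha-1$ and $a\in(0,1)$. Take two sites with $w_1=0$, $w_2=a$ and $b_i=c_i=1$. There is $\sigma>0$ such that, for all large $T$, the following holds for a suitable supply $s$.

For every randomized sales-only algorithm that knows $s$ and $T$, there are events $O_0,\dots,O_{m-1}$, random variables $X_1,\dots,X_m\in[0,1]$, numbers $K_1,\dots,K_m>0$, and instances $\mathcal S_1,\dots,\mathcal S_m,\mathcal A$ with supply $s$ and horizon $T$, such that:

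1. $X_j=0$ outside $O_{j-1}$ for $1\le j\le m$, and $\Pr(O_j)\le\mathbb EX_j$ for $1\le j<m$.
2. On $\mathcal S_j$, we have $\mathrm{cost}\ge K_j(1+aX_j)$ and $\alpha\,\mathrm{OPT}+\sigma T^{1/m}\le(1+\tau)K_j$.
3. On $\mathcal A$, we have $\mathrm{cost}\ge K_m\big(a+(1-a)(1-X_m)\big)$ and $\alpha\,\mathrm{OPT}+\sigma T^{1/m}\le(1+\tau)aK_m$.

*Proof.* **Instance parameters.** Choose an integer $Q\ge2$ with $\theta:=1+\tau-\alpha Q/(Q-1)>0$. Put
$$K_j=KQ^j,\qquad W_j=K_{j+1}\cdots K_m\quad(W_m=1),\qquad s=2K_m,$$
where $K$ is the largest integer with $1+W_0+s\le T$. Then $K=\Theta(T^{1/m})$. We can therefore fix $\sigma>0$ with $\sigma T^{1/m}\le\theta aK$ for all large $T$.

**Demand arrival.** We construct nested intervals $\mathcal W_j$ of $W_j$ steps, together with demand sequences $P_j$ for the steps before $\mathcal W_j$. Let $P_0$ be step 1, with unit demand at both sites. Let $\mathcal W_0$ be the next $W_0$ steps.

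Define $O_j$ as the event that, on $P_j$ followed by zero demand, site 2 has stock at the start of some step of $\mathcal W_j$.

For $j=1,\dots,m$, cut $\mathcal W_{j-1}$ into $K_j$ consecutive cells of $W_j$ steps. Extend $P_{j-1}$ through $\mathcal W_{j-1}$ by placing one unit of demand at site 2 in the last step of each cell, and no other demand. Call this sequence $\Pi_j$. Let $X_j$ be the fraction of these $K_j$ units that the algorithm sells.

If $j<m$, let $\mathcal W_j$ be a cell whose unit is least likely to be sold, and let $P_j$ be the part of $\Pi_j$ before that cell. These choices depend on the algorithm but not on its seed.

**Item 1.** Fix a seed outside $O_{j-1}$. Compare the run on $\Pi_j$ with the run on $P_{j-1}$ followed by zero demand. By induction over the steps of $\mathcal W_{j-1}$, the two runs have the same stock and the same feedback: site 2 is empty, so its demand produces no sale. Hence $X_j=0$.

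Next, $\Pi_j$ agrees with $P_j$ followed by zero demand in all steps before the last step of $\mathcal W_j$. Within $\mathcal W_j$, stock cannot fall before that last step. So $O_j$ is exactly the event that this cell's unit is sold under $\Pi_j$. By the choice of the cell, $\Pr(O_j)\le\mathbb EX_j$.

**Item 2.** The demand in $\Pi_j$ after step 1 lies between $K_j$ and $K_1+\dots+K_j\le K_jQ/(Q-1)\le s$. Let $\mathcal S_j$ be $\Pi_j$ followed by $s$ unit demands at site 1, padded to length $T$.

The algorithm loses at least $K_j$ units and pays at least $aK_jX_j$ for transport. Sending all supply to site 1 gives $\mathrm{OPT}\le K_jQ/(Q-1)$. The choice of $\sigma$ now gives the claim.

**Item 3.** Let $\mathcal A$ be $\Pi_m$ padded to length $T$. Each of its last $K_m$ units of demand costs the algorithm $a$ if sold and $1$ otherwise. Serving all demand gives $\mathrm{OPT}\le aK_mQ/(Q-1)$. The choice of $\sigma$ again gives the claim. ∎

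**Proof of Theorem 7.** We may assume $\alpha\ge1$. Choose $\tau\in(\alpha-1,R_m-1)$. By the definition of $R_m$, there is $\gamma\in(\tau,1)$ with
$$(\gamma-\tau)(1-G_m(\gamma))>\tau^2.\tag{11}$$
Apply Lemma 16 with $a=\tau/\gamma$, and suppose that $\beta\le\sigma T^{1/m}$. Items 2 and 3, together with (5), give
$$\rho(X_j)\le\gamma\quad(1\le j\le m)\qquad\text{and}\qquad(\gamma-\tau)\,\rho(1-X_m)\le\tau^2.\tag{12}$$
Add an independent uniform variable to the probability space. Any event can then be enlarged to have any prescribed larger probability.

**The site is often empty.** We show by induction that $\Pr(O_{j-1})\le o_{j-1}$ and $\mathbb EX_j\le o_j$ for $1\le j\le m$. Certainly $\Pr(O_0)\le1=o_0$.

Given $\Pr(O_{j-1})\le o_{j-1}$, enlarge $O_{j-1}$ to an event $O$ of probability $\omega=\max\{o_{j-1},\delta\}$. Then $Z=\mathbf 1_O/\omega$ is admissible in (1), and $X_j$ vanishes outside $O$. So (12) and (3) give
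$$\mathbb EX_j\le\omega\rho(X_j)\le\omega\gamma=o_j.$$
If $j<m$, item 1 then gives $\Pr(O_j)\le o_j$.

**The final burst is costly.** Write $o=o_{m-1}$, and enlarge $O_{m-1}$ to an event $O$ of probability $o$. Define
$$Z=\frac{(o-1+\delta)_+}{\delta\,o}\ \text{ on }O,\qquad Z=\min\Big\{\frac1\delta,\frac1{1-o}\Big\}\ \text{ outside }O.$$
Then $0\le Z\le1/\delta$ and $\mathbb EZ=1$. Since $X_m$ vanishes outside $O$,
$$\rho(1-X_m)\ge1-\mathbb E[ZX_m]\ge1-\frac{(o-1+\delta)_+}{\delta\,o}\,o_m=1-G_m(\gamma).$$
Together with (12), this contradicts (11). Hence $\beta>\sigma T^{1/m}$.

Finally, suppose $1\le\alpha<R_\infty$, and choose $\tau\in(\alpha-1,R_\infty-1)$. Then (11) holds with $G_\infty$ in place of $G_m$ for some $\gamma<1$. For large $m$ we have $G_m(\gamma)=G_\infty(\gamma)$, so the same argument applies. ∎

**Proof of Proposition 8.** The left side of (2) is non-increasing in $\tau$, and the right side is increasing. So it suffices in each case to show that the supremum of the left side equals $\tau^2$ at the claimed $\tau$.

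*Item 1.* We have $G_1(\gamma)=\gamma$, and $\max_\gamma(\gamma-\frac13)(1-\gamma)=\frac19$.

*Item 2.* Let $\gamma_0=(1-\delta)^{1/(m-1)}\ge4/5$, and let $\tau>0$ solve $\tau(1+\tau)=\gamma_0$. Then $\tau>1/2$.

For $\gamma\le\gamma_0$ we have $o_{m-1}\le1-\delta$, so $G_m(\gamma)=0$. The left side of (2) is then $\gamma-\tau\le\tau^2$, with equality at $\gamma_0$.

For $\gamma\ge\gamma_0$ we have $G_m(\gamma)=(\gamma^m-(1-\delta)\gamma)/\delta$. This function is convex, vanishes at $\gamma_0$, and has slope $(m-1)(1-\delta)/\delta\ge4$ there. So at $\gamma=\gamma_0+x$ with $x\ge0$, the left side of (2) is at most $(\tau^2+x)(1-4x)\le\tau^2$.

*Item 3.* If $\delta\le1/2$, then $G_\infty=0$ on $(0,1)$. The supremum is $1-\tau$, which equals $\tau^2$ at $\tau=\varphi-1$.

If $\delta\ge2/3$, let $\tau=1/(3\delta)$. The left side of (2) is at most $(\gamma-\tau)_+(3\tau-\gamma)\le\tau^2$. Equality holds at $\gamma=2\tau$, or in the limit $\gamma\to1$ when $\delta=2/3$. ∎

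**Proof of Proposition 9.** Choose $\tau>\alpha-1$ and $\gamma\in(\tau(1+\tau),1)$ with $\gamma^{m-1}<2-1/q$. Apply Lemma 16 with $a=\tau/\gamma<1/(1+\tau)$, and suppose that $\beta\le\sigma T^{1/m}$.

Item 2 gives $\Pr[X_j>\gamma]\le1-q$. Also $X_j\le\gamma\mathbf 1_{O_{j-1}}+(1-\gamma)\mathbf 1[X_j>\gamma]$. So item 1 gives, for $1\le j<m$,
$$\Pr(O_j)-(1-q)\le\gamma\big(\Pr(O_{j-1})-(1-q)\big).$$
Hence $\Pr(O_{m-1})\le1-q+\gamma^{m-1}q<q$. Outside $O_{m-1}$, item 3 shows that the cost on $\mathcal A$ is at least
$$K_m>(1+\tau)aK_m\ge\alpha\,\mathrm{OPT}+\beta.$$
This contradicts the guarantee.

For the second claim, write $\mathrm{LP}=\mathrm{Tr}+\mathrm{Pen}$, where $\mathrm{Tr}=\sum_ia_iz_i$ and $\mathrm{Pen}=\sum_i(N_i-z_i)$. Toss a fair coin between two policies.

- The first keeps every gate open. Then $Y_i=D_i$, so the maximum in Lemma 2 is at most $\mathrm{Pen}+B$.
- The second keeps gate $i$ open if $a_i\le1/2$ and closed otherwise. A closed site has $Y_i\le b_i$ and $1-a_i\le a_i$. So the maximum is at most $\max\{\mathrm{Pen}/2,\mathrm{Tr}\}+B$.

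If $\mathrm{Pen}\le\mathrm{Tr}$, the first bound is at most $\mathrm{LP}/2+B$. Otherwise the second one is. ∎

**Proof of Proposition 10.** Let $\gamma_i=\min\{1,1/(3a_i)\}$. Keep the gate always open if $\gamma_i=1$, and fix a site with $\gamma<1$.

Since $\kappa<\infty$, we have $d^t>0$ exactly when $y^t+v^t>0$. Let $H=\lceil B_i/\varepsilon\rceil$, and end a block after every $H$-th step with positive demand. The algorithm can identify these blocks online, and they do not depend on its coins. Give each block $x$ an independent coin $\xi_x\in\{0,1\}$ with mean $\gamma$. Open the gate after step $t$ if and only if the block containing step $t+1$ has $\xi_x=1$.

There are at most $D/H+1$ blocks, each with demand $D(x)\le Hb_i$. As in Theorem 6,
$$Y\le\sum_x\xi_xD(x)+\varepsilon D+B_i\qquad\text{and}\qquad U\le\sum_x(1-\xi_x)D(x).$$
The argument for (10) gives
$$\rho\Big(\pm\sum_x(\xi_x-\gamma)D(x)\Big)\le\frac{\sqrt{Hb_iD}}\delta\le\varepsilon D+\frac{Hb_i}{\varepsilon\delta^2}.$$
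Apply Lemma 3 with $F(\gamma)=\gamma$ and $\Delta_i=2\varepsilon D_i+O(b_iB_i/(\varepsilon\delta)^2)$. Then use (7) and rescale $\varepsilon$. ∎

### A.4 Proofs for Section 7

**Proof of Theorem 11.** Write $F=F_\kappa$. Since $\mu(1+\lambda)\ge\lambda(1+\mu)$, condition (4) also holds with $\lambda$ and $\mu$ exchanged. Lemma 13 and (5) therefore give, at every site,
$$a\gamma^-\le\lambda,\qquad(1-a)(1-F(\gamma^-))\le\mu a,$$
$$a\gamma^+\le\mu,\qquad(1-a)(1-F(\gamma^+))\le\lambda a.$$

If the gate is open after step $t$, then $Y^t\le\gamma^+(Y^t+V^t)$. In addition, either $Y^t<\hat z$ or $Y^t\le\gamma^-(Y^t+V^t)$.

If the gate is closed, then $Y^t>\gamma^-(Y^t+V^t)$. In addition, either $Y^t\ge\hat z$ or $Y^t>\gamma^+(Y^t+V^t)$.

Lemma 14 now yields
$$Y\le\gamma^+D+B_i,\qquad Y\ge F(\gamma^-)D-b_i,\tag{13}$$
$$Y\le\max\{\hat z,\gamma^-D\}+B_i,\qquad Y\ge\min\{\hat z,F(\gamma^+)D\}-b_i.\tag{14}$$
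For $x\in[0,1]$, we will use $xD-z\le x(N-z)+b_i$ and $z-xD\le(1-x)z$.

**Robustness.** From (13),
$$a(Y-z)\le\mu(N-z)+2B_i\qquad\text{and}\qquad(1-a)(z-Y)\le\mu az+b_i.$$
Lemma 2 gives $\mathrm{cost}\le(1+\mu)\mathrm{LP}+4B$.

**Consistency and smoothness.** From (14),
$$a(Y-z)\le|\hat z-z|+\lambda(N-z)+2B_i\qquad\text{and}\qquad(1-a)(z-Y)\le|\hat z-z|+\lambda az+b_i.$$
Lemma 2 gives $\mathrm{cost}\le(1+\lambda)\mathrm{LP}+\sum_i|\hat z_i-z_i|+4B$.

We bound the remaining sum by the stability argument of [NCYT26]. Changing the supply by $x$ moves the greedy allocation by at most $|x|$ in $\ell_1$ norm. Changing one $D_i$ by $x$ moves $z_i$ by at most $|x|$, and changes the supply left for later sites by at most $|x|$. Changing the inputs one at a time therefore gives $\sum_i|\hat z_i-z_i|\le2\eta$. ∎

**Proof of Proposition 12.** Apply Lemma 15, and give the algorithm the predictions $\hat s=s$ and $\hat D_1,\hat D_2$. In the first alternative the predictions are exact, so consistency fails. In the second, robustness fails. ∎
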